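# Optimal Dimension-Free Generalization Bounds for Finite Precision Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo, Luo and Li (2022) proved a generalization bound of order $G\ln(dT)/n$ for floored gradient descent (FGD) on arbitrary nonconvex losses. Here $d$ is the dimension, $T$ is the number of steps, and $G=\sum_t(\gamma_t/\varepsilon_t)^2\|\mathbf g_t\|^2$ is the cumulative squared gradient difference. For the same algorithm, with no additional assumption, we prove a bound of order $F\ln(1+G/F)/n$, where $F\le G$ counts the coordinates that survive flooring. The dimension and the number of steps disappear, and the dependence on $G$ becomes logarithmic. A lower bound shows that this dependence on $(F,G)$ is optimal up to a constant. The proof uses a prior that learns to predict the trajectory, and pays for the prior's uncertainty with an inequality for Gaussians on lattices. We also remove the prior subset on which FGD depends, as the same authors proposed. With a randomized rounding to one of the two adjacent grid points, the trajectory term then has the $1/n^2$ rate of Langevin dynamics.

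## 1 Introduction

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from $\mathcal D$, and let $\mathcal R(w,z)\in[0,1]$ be the error of the parameter $w\in\mathbb R^d$ on the point $z$. A generalization bound controls the population error $\mathcal R(w,\mathcal D)$ by the training error $\mathcal R(w,S)$. For gradient methods on a general nonconvex loss $f$, most such bounds rely on injected continuous noise.

An exception is the bound of Luo, Luo and Li (2022) for the deterministic algorithm

$$W_t=W_{t-1}+\alpha(W_{t-1}-W_{t-2})-\gamma_t\nabla f(W_{t-1},S_J)-\varepsilon_t\,\mathrm{floor}(\gamma_t\mathbf g_t/\varepsilon_t).\tag{FGD}$$

Here $W_{-1}=W_0$ is fixed, $J\subset[n]$ is a random set of $m<n$ indices chosen before training, and $\mathbf g_t=\nabla f(W_{t-1},S)-\nabla f(W_{t-1},S_J)$. The floor rounds each coordinate toward zero. Write $I=[n]\setminus J$ and

$$G=\sum_{t=1}^T\frac{\gamma_t^2}{\varepsilon_t^2}\|\mathbf g_t\|^2,\qquad F=\sum_{t=1}^T\big\|\mathrm{floor}(\gamma_t\mathbf g_t/\varepsilon_t)\big\|_0 ,$$

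where $\|\cdot\|_0$ counts nonzero entries. Both quantities are observed during training, and $F\le G$. This paper determines how the generalization error of FGD depends on them.

### 1.1 Prior work

**The discrete prior.** Theorem 5.2 of Luo et al. (2022) states that for $\eta>0$ and $C_\eta=1/(1-e^{-\eta})$, with probability at least $1-\delta$,

$$\mathcal R(W_T,\mathcal D)\le\eta C_\eta\mathcal R(W_T,S_I)+C_\eta\frac{G\ln(dT)+3+\ln(1/\delta)}{n-m}.\tag{1}$$

Their proof applies the bound of Catoni (2007) with a product prior on the $dT$ floored coordinates. We know of no later improvement of (1).

**Description length.** One can also count sparse transcripts, as in adaptive data analysis (Blum and Hardt, 2015; Dwork et al., 2015). This replaces $G\ln(dT)$ by $F\ln(e\,dT/F)$ plus the length of the nonzero values. Both arguments pay for locating the nonzero entries among $dT$ positions.

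### 1.2 Our contributions

**FGD and FSGD.** For every $\lambda\in(0,1]$, we prove (Theorem 5.2) that with probability at least $1-\delta$,

$$\mathcal R(W_T,\mathcal D)\le(1+\lambda)\mathcal R(W_T,S_I)+\frac6\lambda\cdot\frac{15F+3F\ln(1+G/F)+\ln(2/\delta)}{n-m}.\tag{2}$$

The terms involving $F$ are zero when $F=0$. The stochastic version FSGD satisfies the same bound (Theorem 5.4). Four remarks place this result.

1. Neither $d$ nor $T$ appears. No smoothness, gradient bound or condition on the learning rates is needed.
2. We have $F\ln(1+G/F)\le G$. The choice $\lambda=\min(\eta/2,1)$ gives $1+\lambda\le\eta C_\eta$ and $1/\lambda\le2C_\eta$. So, up to absolute constants in the last term, (2) implies (1) with $\ln(dT)$ deleted. When $F\ll G$, the gain is much larger.
3. The sharper form in Theorem 5.2 is also at most a constant times the description length bound. It replaces $dT$ there by the total squared rounding error.
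4. For fixed $\lambda$, the rate $F\ln(1+G/F)/(n-m)$ is optimal up to a constant (Theorem 5.5).

**Rounding without a prior subset.** Luo et al. ask whether one can round the full gradient, dispense with $J$, and use concentration to get a tighter bound. For rounding to the nearest grid point, our bound holds with $m=0$ (Corollary 6.1), but a $1/n^2$ rate is impossible. For a randomized choice between the two adjacent grid points and gradients of norm at most $L$, we obtain (Theorem 6.2)

$$\mathcal R(W_T,\mathcal D)\le(1+\lambda)\mathcal R(W_T,S)+O\Big(\frac{\ln(1/\delta)}{\lambda n}+\frac{L^2}{\lambda n^2}\sum_{t=1}^T\frac{\gamma_t^2}{\varepsilon_t^2}\Big),$$

where the errors are averaged over the rounding.

## 2 Other Related Work

**Supersample priors.** We use the supersample setting of Steinke and Zakynthinou (2020). PAC-Bayesian forms of it appear in Catoni (2007) and Grünwald et al. (2021). Negrea et al. (2019) and Haghifam et al. (2020) use priors that forecast Langevin dynamics from partial knowledge of the sample. Neu et al. (2021) introduce noise only in the analysis, at the price of sensitivity terms. Our auxiliary noise never moves the iterates, so no such terms arise.

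**Deterministic and quantized methods.** Clerico et al. (2022) give PAC-Bayesian bounds for gradient descent under smoothness assumptions. Shin and Park (2026) study rounded GD and SGD on convex smooth losses. They show that deterministic rounding worsens the rate, and that standard stochastic rounding can introduce a dependence on $d$. Banerjee et al. (2022) prove stability bounds for updates drawn from exponential families, including noisy sign-SGD. This is the closest precedent for Theorem 6.2. Our rounding falls outside their class because its support moves with the gradient.

**Anticoncentration.** Li (2026) bounds the Shannon entropy of a weighted sum of fair bits by twice its min-entropy. Lemmas 3.1 and 3.2 give a comparison of this type at finite resolution, by a different proof. They use Fourier comparison with a lazy variable, as in Kahn, Komlós and Szemerédi (1995), and the lattice inequality of Regev and Stephens-Davidowitz (2017).

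## 3 Preliminaries

**Notations.** Errors and gradients on a set of samples are averages, and an empty average is zero. For a distribution $Q$ on parameters, $\mathcal R(Q,\cdot)$ is the mean error. All functions are measurable, $\mathrm{MI}$ denotes mutual information, and $y_{<j}=(y_1,\dots,y_{j-1})$.

**Auxiliary variables.** We use three independent random vectors, each with i.i.d. coordinates:

- $\zeta\in\mathbb R^M$ is standard Gaussian.
- $U\in\mathbb Z^N$ has $\Pr[U_i=k]=2^{-|k|}/3$, so $\mathbb EU_i^2=4$ and $\mathbb EU_i^4=100$.
- $\xi\in\mathbb Z^N$ has $\Pr[\xi_i=k]\propto e^{-2k^2}$.

For a matrix $A\in\mathbb R^{M\times N}$, define the potential

$$\Phi(A)=-\ln\mathbb E\,e^{-\|A\xi\|^2/2}\in[0,\infty).$$

**Small balls and information.** The next three lemmas are proved in Appendix A.

**Lemma 3.1.** *Let $\sigma\in\{0,1\}^N$ have independent coordinates with means in $\{1/3,2/3\}$. Then $\mathbb E\,e^{-\|A\sigma+w\|^2/2}\le e^{-\Phi(A)}$ for every $w\in\mathbb R^M$.*

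**Lemma 3.2.** *For every $A$, we have $\mathrm{MI}(U;AU+\zeta)\le50\,\Phi(A)$.*

**Sequential prediction.** Let $\psi(u)=1-e^{-u^2/8}$, the squared Hellinger distance between $\mathcal N(0,1)$ and $\mathcal N(u,1)$. The inequality $1-e^{-t}\le t$ and the triangle inequality for that distance give

$$\psi(u)\le u^2/8,\qquad\psi(u+v)\le2\psi(u)+2\psi(v).\tag{3}$$

Let $A$ have rows $a_1,\dots,a_M$, and put $H=AU+\zeta$. Let $\mu_j(\cdot\mid h)$ be the law of $\langle a_j,U\rangle$ given $H_{<j}=h$, defined for every $h$ by Bayes' formula. Set

$$e_j=\mathbb E\int\psi(\langle a_j,U\rangle-u)\,\mu_j(du\mid H_{<j}).$$

Both $\mu_j$ and $e_j$ depend only on the rows $a_1,\dots,a_j$.

**Lemma 3.3.** *We have $\sum_{j=1}^Me_j\le\mathrm{MI}(U;AU+\zeta)$.*

## 4 Data-Dependent PAC-Bayesian Bound with a Rebate

Let $Z=(z_i^0,z_i^1)_{i\le N}$ consist of $2N$ independent draws from $\mathcal D$. Let $\sigma$ be uniform on $\{0,1\}^N$, with $Z,\sigma,U$ independent. The training set is $S=(z_i^{\sigma_i})_{i\le N}$. Our prior may depend on $Z$ and on the noisy selector

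$$V=\sigma+U.$$

Given $(Z,V)$, the bits $\sigma_i$ are independent. The conditional mean $p_i$ of $\sigma_i$ is $2/3$ if $V_i\ge1$ and $1/3$ otherwise.

The following theorem allows a quantity $\rho$, which we call the rebate, to be subtracted from the KL divergence. For $\lambda\in(0,1]$, put

$$c_\lambda=\frac{128\lambda}{81(2+\lambda)^2}\ge\frac\lambda6.$$

**Theorem 4.1.** *Let $(w_y)_{y\in\mathcal Y}$ be a fixed countable family of parameters. Let $Q_S$ and $P_{Z,V}$ be distributions of a pair $(y,O)$, where $O$ is an optional auxiliary variable, and suppose $y$ has finite support under each $Q_S$. Suppose a real function $\rho(y,Z,\sigma)$ satisfies*

$$\mathbb E\big[e^{2\rho(y,Z,\sigma)}\mid Z,V\big]\le1\quad\text{for each fixed }y,$$

*and that*

$$\mathbb E\big[\mathrm{KL}(Q_S\|P_{Z,V})-\mathbb E_{y\sim Q_S}\rho(y,Z,\sigma)\,\big|\,S\big]\le\Lambda(S).$$

*Then, with errors evaluated at $w_y$,*

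$$\mathbb E_S\exp\Big(c_\lambda N\big[\mathcal R(Q_S,\mathcal D)-(1+\lambda)\mathcal R(Q_S,S)\big]-\Lambda(S)\Big)\le1.$$

The proof is in Appendix B. The conclusion involves only $S$, since the unused samples and the noise have been averaged out.

## 5 FGD and FSGD

We first isolate the property of FGD that the proof uses.

**Definition 5.1 (Rounded additive scheme).** On input $S=(z_1,\dots,z_N)$, such a scheme computes

$$x_j=\sum_{i=1}^Nh_{j,i}(y_{<j},z_i),\qquad y_j=\mathrm{rd}(x_j),\qquad j=1,\dots,M,$$

and outputs a parameter $w_y$ determined by $y\in\mathbb Z^M$. The real functions $h_{j,i}$ are arbitrary, and $\mathrm{rd}:\mathbb R\to\mathbb Z$ is any map that vanishes on $(-1/2,1/2)$. With $F=\|y\|_0$, the *complexity* of a run is

$$K=15F+2F\ln\Big(1+\frac{\|x-y\|^2}F\Big)+\sum_{j:\,y_j\ne0}\ln y_j^2,$$

and $K=0$ if $F=0$.

**FGD.** Let $x\in\mathbb R^{dT}$ be the concatenation of the vectors $\gamma_t\mathbf g_t/\varepsilon_t$, let $y=\mathrm{floor}(x)$, and define $K$ by the formula above.

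**Theorem 5.2.** *For any $\lambda\in(0,1]$ and $\delta\in(0,1)$, FGD with any momentum $\alpha$ satisfies, with probability at least $1-\delta$ over $S$ and $J$,*

$$\mathcal R(W_T,\mathcal D)\le(1+\lambda)\mathcal R(W_T,S_I)+\frac{6\,(K+\ln(2/\delta))}{\lambda(n-m)}.$$

*Moreover, $\|x-y\|^2\le\min(G,dT)$ and $K\le\min\{15F+3F\ln(1+G/F),\ 15G\}$.*

We derive this from a statement about all schemes.

**Theorem 5.3.** *For every rounded additive scheme and $\lambda\in(0,1]$, the variable $X=c_\lambda N[\mathcal R(w_y,\mathcal D)-(1+\lambda)\mathcal R(w_y,S)]$ satisfies $\mathbb E_S\,e^{X-K}\le2$.*

The prior in the proof predicts each $x_j$ from noisy copies of the earlier ones. It reserves probability for a nonzero $y_j$ according to its prediction and its uncertainty $e_j$. The total uncertainty may be large, but then the potential $\Phi$ is large. In that case it was unlikely that $x$ would land close to $y$, and the resulting rebate cancels the cost.

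*Proof of Theorem 5.3.* Fix a scale $s\ge1$ and use the setting of Section 4.

**Step 1: linearization.** Fix $Z$ and any $y\in\mathbb Z^M$. The $j$th statistic computed from the history $y_{<j}$ equals $\langle a_j,\sigma\rangle+c_j$, where

$$a_{j,i}=h_{j,i}(y_{<j},z_i^1)-h_{j,i}(y_{<j},z_i^0),\qquad c_j=\sum_ih_{j,i}(y_{<j},z_i^0).$$

Collect these into a matrix $A_y$ and a vector $\mathbf c_y$. Let $\mu_j$ and $e_j$ be the objects of Section 3 for the matrix $A_y/s$. All of $a_j,c_j,\mu_j,e_j$ are determined by $Z$ and $y_{<j}$.

**Step 2: posterior, rebate and prior.** Under $Q_S$, the vector $y$ is the true transcript and $O=x/s-\zeta$. Define

$$\rho(y,Z,\sigma)=\frac12\Phi(A_y/s)-\frac{\|A_y\sigma+\mathbf c_y-y\|^2}{4s^2}.$$

Lemma 3.1 gives $\mathbb E[e^{2\rho}\mid Z,V]\le1$ for each fixed $y$.

The prior generates $y_1,O_1,y_2,O_2,\dots$ in this order. At stage $j$ it computes

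$$H_l=\frac{\langle a_l,V\rangle+c_l}s-O_l\quad(l<j),$$

$$r_j=\int\psi\Big(\frac{\langle a_j,V\rangle+c_j}s-u\Big)\mu_j(du\mid H_{<j}),\qquad q_j=\frac{r_j+e_j}{300}.$$

It draws $y_j$ from the distribution

$$P_j(0)=\frac1{1+q_j},\qquad P_j(k)=\frac{q_j}{1+q_j}\cdot\frac1{2|k|(|k|+1)}\quad(k\ne0),$$

and then draws $O_j\sim\mathcal N(y_j/s,1)$.

**Step 3: the divergence.** Fix $(Z,\sigma)$. The true run $(x,y)$ and the matrix $A_y$ are now deterministic. In particular, they do not depend on $(U,\zeta)$. Expectations in this step are over $(U,\zeta)$. By the chain rule,

$$\mathbb E\,\mathrm{KL}(Q_S\|P_{Z,V})=\frac{\|x-y\|^2}{2s^2}+\sum_j\mathbb E\ln\frac1{P_j(y_j)}.\tag{4}$$

Under the posterior, $H_l=\langle a_l/s,U\rangle+\zeta_l$, exactly as in Section 3. Therefore

$$D_j:=\int\psi(\langle a_j/s,U\rangle-u)\,\mu_j(du\mid H_{<j})$$

has mean $e_j$. The argument of $\psi$ in $r_j$ equals $x_j/s+(\langle a_j/s,U\rangle-u)$, so (3) gives

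$$r_j\le2\psi(x_j/s)+2D_j,\qquad\psi(x_j/s)\le2r_j+2D_j.\tag{5}$$

Suppose $y_j=0$. Then $\ln(1/P_j(0))\le q_j$, and the first inequality in (5) yields

$$\mathbb E\ln\frac1{P_j(y_j)}\le\frac{(x_j-y_j)^2}{1200s^2}+\frac{e_j}{100}.\tag{6}$$

Suppose $y_j\ne0$. Then $|x_j|\ge1/2$. Since $1-e^{-t}\ge t/(1+t)$, we have $\psi(x_j/s)\ge1/(33s^2)$. The second inequality in (5) gives

$$\frac1{33s^2(r_j+e_j)}\le2+\frac{2D_j}{e_j}.$$

If $e_j=0$, then $D_j=0$ almost surely and the last term is omitted. In either case, $\mathbb E[1/q_j]\le300\cdot33\cdot4\,s^2=39600s^2$. By Jensen's inequality,

$$\mathbb E\ln\frac1{P_j(y_j)}\le\ln(1+39600s^2)+\ln(4y_j^2)\le\ln(160000\,s^2y_j^2).\tag{7}$$

Lemmas 3.2 and 3.3 give $\sum_je_j/100\le\Phi(A_y/s)/2$. At the true transcript, the rebate equals $\Phi(A_y/s)/2-\|x-y\|^2/(4s^2)$. So the potential cancels when we combine (4), (6) and (7):

$$\mathbb E\,\mathrm{KL}(Q_S\|P_{Z,V})-\rho\le\Lambda_s:=\frac{\|x-y\|^2}{s^2}+F\ln(160000s^2)+\sum_{y_j\ne0}\ln y_j^2.$$

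The quantity $\Lambda_s$ depends only on $S$. Theorem 4.1 gives $\mathbb E_S\,e^{X-\Lambda_s}\le1$ for each fixed $s\ge1$.

**Step 4: choosing the scale.** Let $s_k^2=2^k$ for $k\ge1$. If $F\ge1$, choose $k$ with

$$1+\|x-y\|^2/F<2^k\le2(1+\|x-y\|^2/F).$$

Since $k\ln2\le F\ln s_k^2$ and $1+\ln640000<15$, we get $\Lambda_{s_k}+k\ln2\le K$. Hence

$$\mathbb E\big[e^{X-K}\mathbf 1_{F\ge1}\big]\le\sum_{k\ge1}2^{-k}\,\mathbb E\,e^{X-\Lambda_{s_k}}\le1.$$

On $\{F=0\}$ we have $\Lambda_{s_k}\to0=K$. Fatou's lemma gives $\mathbb E[e^{X-K}\mathbf 1_{F=0}]\le1$. Adding the two bounds finishes the proof. ∎

*Proof of Theorem 5.2.* Condition on $J$ and $S_J$, so that $S_I\sim\mathcal D^N$ with $N=n-m$. The recursion (FGD) expresses $W_{t-1}$ as a function of the earlier floored vectors, and it defines this function for arbitrary integer vectors. Also,

$$\mathbf g_t=\frac1n\sum_{i\in I}\big(\nabla f(W_{t-1},z_i)-\nabla f(W_{t-1},S_J)\big).$$

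Thus FGD is a rounded additive scheme on $S_I$ with $M=dT$. Theorem 5.3 and Markov's inequality give $X\le K+\ln(2/\delta)$ with probability at least $1-\delta$. The stated bound follows from $c_\lambda\ge\lambda/6$.

Rounding toward zero gives $|x_j-y_j|<1$ and $\|y\|^2+\|x-y\|^2\le\|x\|^2=G$. By concavity, $\sum_{y_j\ne0}\ln y_j^2\le F\ln(G/F)$, which proves the first bound on $K$. The inequality $\ln(1+t)\le t$ gives $K\le14F+2\|x-y\|^2+\|y\|^2\le15G$. ∎

**FSGD.** This algorithm replaces $S$ and $S_J$ at step $t$ by $S_{B_t}$ and $S_{B_t\cap J}$, where the batches $B_t$ are independent of $S$. Define $x$, $y$ and $K$ from the resulting gradient differences.

**Theorem 5.4.** *FSGD satisfies the bound of Theorem 5.2 with probability at least $1-\delta$ over $S$, $J$ and the batches. The bound also holds with probability at least $1-\delta$ over $S$ and $J$ when both errors and $K$ are averaged over the batches.*

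*Proof.* Given $J$, $S_J$ and the batches, FSGD is a rounded additive scheme on $S_I$. So $\mathbb E\,e^{X-K}\le2$, and Markov's inequality gives the first claim. For the second, first move the expectation over the batches into the exponent by Jensen's inequality. ∎

**Optimality.** The following lower bound is proved in Appendix C.

**Theorem 5.5.** *Let $1\le m<n$, and let $k,\ell\ge1$ be integers with $k\ell\le4(n-m)$. There is a learning problem with a smooth loss on which FGD, run with $\gamma_t=\varepsilon_t=1$, $\alpha=0$ and $T=1+k\binom{2\ell}\ell$, always satisfies*

$$F\le k,\qquad G\le4^\ell k,\qquad\mathcal R(W_T,S_I)=0,$$

*and has $\mathcal R(W_T,\mathcal D)\ge k\ell/(32(n-m))$ with probability at least $1/2$.*

For constant $\lambda$ and $\delta$, the upper bound (2) on this problem is $O(k\ell/(n-m))$. Both the factor $F$ and the factor $\ln(1+G/F)$ are therefore needed.

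## 6 Rounded Gradient Descent without a Prior Subset

We now consider

$$W_t=W_{t-1}-\varepsilon_t\,\mathrm{round}\big(\gamma_t\nabla f(W_{t-1},S_{B_t})/\varepsilon_t\big),\tag{RGD}$$

where the batches are sets of size $b$, independent of $S$. The case $b=n$ rounds the full gradient. Let $x$ collect the arguments of $\mathrm{round}$, and let $y$ collect its values.

**Nearest rounding.** Given the batches, RGD is a rounded additive scheme on all of $S$. Theorem 5.3 and Markov's inequality give the following.

**Corollary 6.1.** *Fix $\lambda\in(0,1]$. With probability at least $1-\delta$, RGD with rounding to the nearest integer satisfies*

$$\mathcal R(W_T,\mathcal D)\le(1+\lambda)\mathcal R(W_T,S)+\frac{6(K+\ln(2/\delta))}{\lambda n}.$$

This rule cannot have a $1/n^2$ rate. Let $n\ge2$, $d\le n$, and let $\mathcal D$ be uniform on $[n]$. Take

$$f(w,z)=-\Big(\frac12+\frac1{4n}\Big)\sum_{j\le d}w_j\mathbf 1[z\ne j],\qquad\mathcal R(w,z)=\mathbf 1[z\le d,\ w_z=1].$$

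One full-batch step from $0$ with $\gamma_1=\varepsilon_1=1$ sets $w_j=1$ exactly when $j$ is absent from $S$. The training error is zero and $\|\nabla f\|^2\le d$. Yet the expected population error is $(d/n)(1-1/n)^n\ge d/(4n)$.

**Cosine rounding.** Instead, round each coordinate $x$ independently to an integer with law

$$\pi_x(k)=\cos^2\big(\pi(x-k)/2\big)\,\mathbf 1[|x-k|\le1].$$

This is the classical arcsine parametrization of a Bernoulli variable, applied between consecutive integers. The result is always one of the two adjacent integers, and its second moment is at most $4x^2$. So the mean squared step is at most four times the unrounded one in every dimension. Like the floor, the rule is biased.

**Theorem 6.2.** *Fix $\lambda\in(0,1]$, and define*

$$\Gamma_t=\frac1b\sum_{i\in B_t}\mathbb E_{z\sim\mathcal D}\|\nabla f(W_{t-1},z_i)-\nabla f(W_{t-1},z)\|^2.$$

*With probability at least $1-\delta$ over $S$, RGD with cosine rounding satisfies*

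$$\mathcal R(W_T,\mathcal D)\le(1+\lambda)\mathcal R(W_T,S)+\frac6{\lambda n}\Big(\ln\frac1\delta+\frac{253}b\,\mathbb E\sum_{t=1}^T\frac{\gamma_t^2}{\varepsilon_t^2}\Gamma_t\Big).$$

*The errors and the expectation are averaged over the rounding and the batches.*

The proof is in Appendix D. If $\|\nabla f\|\le L$, then $\Gamma_t\le4L^2$, and $b=n$ gives the rate announced in Section 1.2.

## 7 Conclusion

The generalization error of FGD is governed by $F\ln(1+G/F)$, whatever the dimension and the number of steps, and this rate is optimal. The prior subset can be removed, and a two-point randomized rounding recovers the $1/n^2$ trajectory term. Our constants are not optimized, and we do not claim smaller numerical certificates on the benchmarks of Luo et al. The bounds diverge as $\varepsilon_t\to0$, so they do not cover unrounded GD or SGD.

## References

- A. Banerjee, T. Chen, X. Li, Y. Zhou (2022). Stability based generalization bounds for exponential family Langevin dynamics. arXiv:2201.03064.
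- A. Blum, M. Hardt (2015). The Ladder: a reliable leaderboard for machine learning competitions. ICML.
- O. Catoni (2007). *PAC-Bayesian Supervised Classification*. IMS.
- E. Clerico, T. Farghly, G. Deligiannidis, B. Guedj, A. Doucet (2022). Generalisation under gradient descent via deterministic PAC-Bayes. arXiv:2209.02525.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth (2015). Generalization in adaptive data analysis and holdout reuse. arXiv:1506.02629.
- P. Grünwald, T. Steinke, L. Zakynthinou (2021). PAC-Bayes, MAC-Bayes and conditional mutual information. arXiv:2106.09683.
- M. Haghifam, J. Negrea, A. Khisti, D. Roy, G. K. Dziugaite (2020). Sharpened generalization bounds based on conditional mutual information and an application to noisy, iterative algorithms. arXiv:2004.12983.
- J. Kahn, J. Komlós, E. Szemerédi (1995). On the probability that a random ±1-matrix is singular. J. Amer. Math. Soc.
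- J. Li (2026). Multiplicative comparisons of Rényi entropies for weighted Bernoulli sums. arXiv:2609.01529.
- X. Luo, B. Luo, J. Li (2022). Generalization bounds for gradient methods via discrete and continuous prior. NeurIPS; arXiv:2205.13799.
- J. Negrea, M. Haghifam, G. K. Dziugaite, A. Khisti, D. Roy (2019). Information-theoretic generalization bounds for SGLD via data-dependent estimates. arXiv:1911.02151.
- G. Neu, G. K. Dziugaite, M. Haghifam, D. Roy (2021). Information-theoretic generalization bounds for stochastic gradient descent. arXiv:2102.00931.
- O. Regev, N. Stephens-Davidowitz (2017). An inequality for Gaussians on lattices. SIAM J. Discrete Math.
- J. Shin, S. Park (2026). Uniform stability and generalization error of GD and SGD on fixed-point parameters. arXiv:2606.06934.
- T. Steinke, L. Zakynthinou (2020). Reasoning about generalization via conditional mutual information. COLT.

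## A Omitted Proofs in Section 3

Let $A^1,\dots,A^N$ be the columns of $A$, and let $\chi(t)=\mathbb E\cos(t\xi_1)$. Direct evaluation gives $\Pr[|\xi_1|=1]=0.212\ldots>1/5$ and $\mathbb E\xi_1^2=0.215\ldots<2/9$. Using $1-\cos kt\le k^2(1-\cos t)$, we obtain

$$0<1-\tfrac29(1-\cos t)\le\chi(t)\le e^{-(1-\cos t)/5}.\tag{8}$$

Put $\theta(w)=\mathbb E\,e^{-\|A\xi+w\|^2/2}$, so that $\theta(0)=e^{-\Phi(A)}$. For a standard Gaussian $\omega\in\mathbb R^M$ we have $e^{-\|w\|^2/2}=\mathbb E\,e^{\mathrm i\langle\omega,w\rangle}$. Hence

$$\theta(w)=\mathbb E_\omega\Big[\cos\langle\omega,w\rangle\prod_i\chi(\langle\omega,A^i\rangle)\Big].\tag{9}$$

*Proof of Lemma 3.1.* We have $|\mathbb E\,e^{\mathrm it\sigma_i}|^2=1-\frac49(1-\cos t)$. By (8), this implies $|\mathbb E\,e^{\mathrm it\sigma_i}|\le\chi(t)$. The same Fourier representation gives

$$\mathbb E\,e^{-\|A\sigma+w\|^2/2}\le\mathbb E_\omega\prod_i\chi(\langle\omega,A^i\rangle)=\theta(0).\qquad∎$$

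*Proof of Lemma 3.2.* Consider the lattice $\mathcal L=\{(2u,Au):u\in\mathbb Z^N\}\subset\mathbb R^{N+M}$, and let $\Theta(x)=\sum_{v\in\mathcal L}e^{-\|v+x\|^2/2}$. The inequality of Regev and Stephens-Davidowitz states that

$$\Theta(x)^2\Theta(x')^2\le\Theta(0)^2\,\Theta(x+x')\,\Theta(x-x').\tag{10}$$

We recall their proof, which does not require full rank. For $C\in\mathcal L/2\mathcal L$, let $h_C(x)=\sum_{v\in C}e^{-\|v+x\|^2/4}$. The map $(v,v')\mapsto(v+v',v-v')$ is a bijection onto the pairs congruent modulo $2\mathcal L$. So $\Theta(x)\Theta(x')=\sum_Ch_C(x+x')h_C(x-x')$. In particular, $\sum_Ch_C(x)^2=\Theta(x)\Theta(0)$, and Cauchy–Schwarz gives (10).

Define the even function

$$\varphi(w)=-\ln\frac{\theta(w)}{\theta(0)}=-\ln\frac{\Theta((0,w))}{\Theta(0)}.$$

It is nonnegative by (9). Pairing $v$ with $-v$ shows that $\Theta(x)\ge e^{-\|x\|^2/2}\Theta(0)$. Also, $(0,A^i)$ is congruent modulo $\mathcal L$ to a vector of norm $2$. Together with (10), these facts give

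$$\varphi(w)\le\|w\|^2/2,\qquad\varphi(A^i)\le2,\qquad\varphi(w+w')+\varphi(w-w')\le2\varphi(w)+2\varphi(w').$$

The last inequality has two consequences. First, the second differences of $k\mapsto\varphi(kw)$ are at most $2\varphi(w)$, so $\varphi(kw)\le k^2\varphi(w)$ for integers $k$. Second, $\mathbb E\varphi(Y+Y')\le\mathbb E\varphi(Y)+\mathbb E\varphi(Y')$ whenever $Y'$ is symmetric and independent of $Y$.

Mutual information is at most the mean divergence of the conditional output law from any fixed law. We take the law of $A\xi+\zeta$, whose density is $(2\pi)^{-M/2}\theta$. This gives

$$\mathrm{MI}(U;AU+\zeta)\le\Phi(A)+\mathbb E\big[\varphi(AU+\zeta)-\|\zeta\|^2/2\big]\le\Phi(A)+4\sum_i\varphi(A^i).\tag{11}$$

To bound the sum, let $\nu$ have density $\theta(0)^{-1}\prod_i\chi(\langle\omega,A^i\rangle)$ with respect to the law of $\omega$. By (9), $e^{-\varphi(w)}=\mathbb E_\nu\cos\langle\omega,w\rangle$. Then (8) and Jensen's inequality give

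$$\frac15\sum_i\big(1-e^{-\varphi(A^i)}\big)\le\mathbb E_\nu\ln\frac1{\prod_i\chi(\langle\omega,A^i\rangle)}\le\ln\frac1{\theta(0)}=\Phi(A).$$

Since $t\le2.4(1-e^{-t})$ on $[0,2]$, we get $\sum_i\varphi(A^i)\le12\Phi(A)$. So (11) is at most $49\Phi(A)$. ∎

*Proof of Lemma 3.3.* Condition on $H_{<j}=h$, and let $Y,Y'$ be independent with law $\mu_j(\cdot\mid h)$. Let $g_u$ be the density of $\mathcal N(u,1)$, and put $\bar g=\mathbb Eg_Y$. The conditional mutual information of $U$ and $H_j$ is

$$\mathbb E\,\mathrm{KL}(g_Y\|\bar g)\ge\mathbb E\|\sqrt{g_Y}-\sqrt{\bar g}\|_{L^2}^2\ge\tfrac12\mathbb E\|\sqrt{g_Y}-\sqrt{g_{Y'}}\|_{L^2}^2=\mathbb E\psi(Y-Y').$$

The second inequality holds because the mean minimizes the expected squared distance in a Hilbert space. Averaging over $h$ gives $e_j\le\mathrm{MI}(U;H_j\mid H_{<j})$. Sum over $j$ and use the chain rule. ∎

## B Omitted Proofs in Section 4

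*Proof of Theorem 4.1.* Let $\Delta_i(y)=\mathcal R(w_y,z_i^0)-\mathcal R(w_y,z_i^1)$. For $\kappa>0$, define

$$h(y)=\frac\kappa2\sum_i\Delta_i(y)(\sigma_i-p_i)-\frac{\kappa^2}{16}\sum_i\Delta_i(y)^2+\rho(y,Z,\sigma).$$

For fixed $y$, Hoeffding's lemma gives $\mathbb E[e^{2(h-\rho)}\mid Z,V]\le1$. By Cauchy–Schwarz, $\mathbb E[e^{h(y)}\mid Z,V]\le1$. Since the prior depends only on $(Z,V)$, it follows that $\mathbb E\,\mathbb E_{P_{Z,V}}e^h\le1$.

By the Donsker–Varadhan inequality, $Y=\mathbb E_{Q_S}h-\mathrm{KL}(Q_S\|P_{Z,V})$ satisfies $\mathbb Ee^Y\le1$. Jensen's inequality then gives $\mathbb E\exp(\mathbb E[Y\mid S])\le1$.

It remains to bound $\mathbb E[Y\mid S]$ from below. Write $z_i=z_i^{\sigma_i}$ and $z_i'=z_i^{1-\sigma_i}$. Since $\Pr[U_i\ge0]=2/3$, we have $\mathbb E[\sigma_i-p_i\mid Z,\sigma]=\frac49(2\sigma_i-1)$. Moreover,

$$(2\sigma_i-1)\Delta_i(y)=\mathcal R(w_y,z_i')-\mathcal R(w_y,z_i),\qquad\Delta_i(y)^2\le\mathcal R(w_y,z_i')+\mathcal R(w_y,z_i).$$

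Given $S$, the points $z_i'$ are i.i.d. from $\mathcal D$. With $R_{\mathcal D}=\mathcal R(Q_S,\mathcal D)$ and $R_S=\mathcal R(Q_S,S)$, we obtain

$$\mathbb E[Y\mid S]\ge N\Big[\frac{2\kappa}9(R_{\mathcal D}-R_S)-\frac{\kappa^2}{16}(R_{\mathcal D}+R_S)\Big]-\Lambda(S).$$

For $\kappa=32\lambda/(9(2+\lambda))$, the bracket equals $c_\lambda(R_{\mathcal D}-(1+\lambda)R_S)$. ∎

## C Omitted Proofs in Section 5

*Proof of Theorem 5.5.* Let $N=n-m$, and let $\mathcal D$ be uniform on $\Omega=[8N]\times[n^2]$. Call each set $\{c\}\times[n^2]$ a cell. Form $k$ disjoint groups of $2\ell$ cells. A *candidate* is a union of $\ell$ cells from one group. List the candidates as $C_1,\dots,C_M$, where $M=k\binom{2\ell}\ell\le4^\ell k/2$.

The parameter is $w=(\tau,r,v)\in\mathbb R\times\mathbb R^\Omega\times\mathbb R^M$, initialized at $0$. Write $\mathbf e$ for standard basis vectors. Prescribe $-\nabla f(w,z)$ to be:

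- $(1,\frac12\mathbf e_z,0)$ if $\tau=0$;
- $(1,0,\frac nN\mathbf 1[r_z=0,\ z\notin C_j]\,\mathbf e_j)$ if $\tau=j\in[M]$ and $v$ vanishes on all candidates in the group of $C_j$;
- $(1,0,0)$ otherwise.

Only finitely many parameters are reachable in $T=M+1$ steps. Using bump functions, we can choose a smooth compactly supported $f(\cdot,z)$ with these gradients at those points. Let $\mathcal R(w,z)=1$ if $z\in C_j$ for some $j$ with $v_j=1$, and $0$ otherwise.

The coordinate $\tau$ has zero gradient difference and increases by one at each step. In the first step, the floored vector is zero and $\|\mathbf g_1\|^2\le1/2$. From then on, $r_z\ne0$ exactly when $z\in S_J$.

When the second case applies, the $v_j$-coordinate of the gradient on $S_J$ is zero. The only possibly nonzero coordinate of the gradient difference is

$$-\frac1N\,\#\{i\in I:z_i\notin S_J\cup C_j\}\in[-1,0].$$

So $v_j$ becomes $1$ if $S_I$ avoids $S_J\cup C_j$, and stays $0$ otherwise. At most one candidate is selected in each group. It follows that $F\le k$, that $G\le M+1/2\le4^\ell k$, and that $\mathcal R(W_T,S_I)=0$.

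The $n$ samples are distinct except with probability at most $1/16$. The number of points of $S_I$ in the groups has mean $k\ell/4$, so it is below $3k\ell/4$ except with probability at most $1/3$. Both events hold with probability above $1/2$.

In that case, more than $k/4$ groups contain at most $\ell$ points of $S_I$. Each such group has at least $\ell$ cells missed by $S_I$, so one of its candidates is selected. A candidate has mass $\ell/(8N)$, which gives $\mathcal R(W_T,\mathcal D)\ge k\ell/(32N)$. ∎

## D Omitted Proofs in Section 6

**Lemma D.1.** *For $\hat x\in\mathbb R$ and $v>0$, let $\Pi_{\hat x,v}$ be the distribution on $\mathbb Z$ proportional to $q(k)=\pi_{\hat x}(k)+ve^{-|k-\hat x|}$. For any $x\in\mathbb R$, with $u=x-\hat x$,*

$$\mathrm{KL}(\pi_x\|\Pi_{\hat x,v})\le3v+5u^2+45u^4/v.$$

*Proof.* Put $h_k=e^{-|k-\hat x|}$, and note that $\sum_kh_k\le3$. On the support of $\pi_x$ we have $h_k\ge e^{-1-|u|}$. If $|u|>1$, the divergence is therefore at most

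$$3v+\ln(1/v)+1+|u|\le3v+u^4/v+2u^2.$$

Now let $|u|\le1$, and put $\beta_k=\sqrt{\pi_x(k)}-\sqrt{\pi_{\hat x}(k)}$. The curve $x\mapsto\sqrt{\pi_x}$ has speed $\pi/2$ in $\ell^2(\mathbb Z)$, so $\sum_k\beta_k^2\le\pi^2u^2/4$. Applying $\ln t\le t-1$ to the normalizing constant and to each ratio $\pi_x(k)/q(k)$ gives

$$\mathrm{KL}(\pi_x\|\Pi_{\hat x,v})\le\sum_k\frac{(\pi_x(k)-q(k))^2}{q(k)}.$$

We have $\pi_x(k)-q(k)=2\sqrt{\pi_{\hat x}(k)}\,\beta_k+(\beta_k^2-vh_k)$. By Cauchy–Schwarz, the $k$th term is at most

$$4\beta_k^2+\frac{(\beta_k^2-vh_k)^2}{vh_k}=2\beta_k^2+\frac{\beta_k^4}{vh_k}+vh_k.$$

If $\beta_k\ne0$, then $h_k\ge e^{-2}$. Sum over $k$, and use $\pi^2/2<5$ and $e^2\pi^4/16<45$. ∎

*Proof of Theorem 6.2.* Fix the batches. We apply Theorem 4.1 with $N=n$, $\rho=0$ and no auxiliary variable, taking $Q_S$ to be the law of the rounded transcript. As in Step 1 of Theorem 5.3, write $x_j=\langle a_j,\sigma\rangle+c_j$, where $a_j,c_j$ are determined by $Z$ and $y_{<j}$.

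The prior computes $\hat x_j=\langle a_j,V\rangle+c_j$ and draws $y_j$ from $\Pi_{\hat x_j,\,40\|a_j\|^2}$. If $a_j=0$, it draws from $\pi_{\hat x_j}=\pi_{x_j}$ instead.

Given $(Z,\sigma)$, the posterior transcript is independent of $U$. For a fixed history, $\hat x_j-x_j=\langle a_j,U\rangle$ has second moment $4\|a_j\|^2$ and fourth moment at most $100\|a_j\|^4$. The chain rule and Lemma D.1 give

$$\mathbb E_U\mathrm{KL}(Q_S\|P_{Z,V})\le(120+20+112.5)\,\mathbb E_{Q_S}\sum_j\|a_j\|^2.$$

The coordinates of step $t$ contribute

$$\frac{\gamma_t^2}{\varepsilon_t^2b^2}\sum_{i\in B_t}\|\nabla f(W_{t-1},z_i)-\nabla f(W_{t-1},z_i')\|^2$$

to the last sum. Averaging over the unused samples $z_i'$ shows that Theorem 4.1 applies with

$$\Lambda(S)=\frac{253}b\,\mathbb E_{Q_S}\sum_t\frac{\gamma_t^2}{\varepsilon_t^2}\Gamma_t.$$

Finally, average over the batches, move that average into the exponent by Jensen's inequality, and apply Markov's inequality. ∎
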